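\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\SharpP}{\#\mathsf{P}}
\newcommand{\Z}{\mathbb{Z}}

\title[Computational complexity of periodic Ising chains]{Inverse versus direct Ising problem: the computational complexity of periodic chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider infinite periodic Ising chains with pair couplings and zero field, whose period and range are part of the input. We compare the direct problem (correlations from couplings) with the inverse one, when the total absolute coupling at each spin is at most a constant $\beta$. At inverse-polynomial accuracy, both problems have efficient randomized algorithms for $\beta<1$. For every $\beta>1$ the direct problem becomes $\PSPACE$-complete, while the inverse problem is $\NP$-hard but can be solved in randomized polynomial time with an $\NP$ oracle. The inverse problem is thus strictly easier, unless the polynomial hierarchy collapses. At exponentially fine accuracy it is $\PSPACE$-complete as well, under Turing reductions. We also treat translation-invariant chains with no bound on the couplings: deciding whether given rational numbers are the first autocorrelations of a stationary $\pm1$ sequence is $\PSPACE$-complete, and so is deciding whether the inverse problem has a solution.
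\end{abstract}

\maketitle

\section{Introduction}
Reconstructing the couplings of a spin system from its correlations is a basic task in the statistical analysis of interacting systems \cite{NZB}. Cocco and Monasson \cite{CM} argued that this \emph{inverse problem} can be better behaved than the \emph{direct} one, because the couplings may respond locally to the data even when correlations extend over the whole system. Mastromatteo \cite{Mas} supported this view with exact solutions. His main example, first solved heuristically in \cite{GT}, is a periodic chain containing all interactions up to a range $R$. Its couplings are explicit functions of the observables, at the cost of a number of parameters exponential in $R$. Two questions follow. Is the inverse problem for a chain really easier than the direct one? And can the exponential cost be avoided when there are only pair interactions, so that the parameters are few?

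Results on finite systems do not suggest a gap between the two problems. There the inverse problem is tied by polynomial reductions to the approximation of partition functions, and is hard at low temperature \cite{SV,BGS,Mon}, although it becomes tractable if higher moments are supplied \cite{JSVLM}. For infinite systems, periodic constraint problems are known to be $\PSPACE$-complete \cite{Orl}, and the complexity of translation-invariant Hamiltonians in the thermodynamic limit has been studied in \cite{AI,WC,DCST}. The question of which sequences are autocorrelations of a stationary $\pm1$ process goes back to McMillan \cite{McM} (see also \cite{Qui}). Its analogue for finitely many spins is $\NP$-complete \cite{Pit}. For real-valued processes it amounts to the positivity of a Toeplitz matrix, and the maximum entropy model is found by linear algebra \cite{CT}.

In this work both questions are answered for pairwise chains in zero field. Let the total absolute coupling at each spin be at most $\beta$. At inverse-polynomial accuracy the complexity of the direct problem jumps at $\beta=1$ from randomized polynomial time to $\PSPACE$-complete, whereas the inverse problem only rises to the level of $\NP$. So the inverse problem is the easier one, unless the polynomial hierarchy collapses. On the other hand, computing many digits of the couplings is $\PSPACE$-complete for $\beta>1$. Pairwise chains therefore have no analytical solution that can be evaluated in polynomial time, unless $\mathsf P=\PSPACE$. These hardness results use chains whose period grows with the input. For period one and unbounded couplings, we show that the finite-lag version of McMillan's problem is $\PSPACE$-complete.

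Section \ref{sec:setup} defines the problems and states the results. Section \ref{sec:hard} constructs two families of hard chains. In section \ref{sec:appl} hardness is transferred to the computation of the couplings, and section \ref{sec:alg} contains the matching algorithms. Section \ref{sec:concl} concludes.

\section{The direct and the inverse problem}\label{sec:setup}
A chain of \emph{period} $\rho$ and \emph{range} $R$ has spins $s_i=\pm1$, $i\in\Z$, and couplings $J_{ij}=J_{ji}=J_{i+\rho,j+\rho}$ which vanish unless $0<|i-j|\le R$. It is specified by the $M=\rho R$ numbers $J_{i,i+r}$ with $1\le i\le\rho$ and $1\le r\le R$. On a ring of $L$ cells of $\rho$ spins,
\[
p(s)=\frac1{Z_L(J)}\exp\Big(\sum_{i=1}^{L\rho}\sum_{r=1}^R J_{i,i+r}\,s_is_{i+r}\Big),\qquad
\Phi(J)=\lim_{L\to\infty}\frac1L\log Z_L(J).
\]
We write $|\cdot|$ for the Euclidean norm on $\mathbb R^M$, and call
\[
\|J\|=\max_i\sum_{j\in\Z}|J_{ij}|\le 2\sqrt M\,|J|
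\]
the \emph{strength} of the chain. By the transfer matrix method $\Phi$ is analytic. Its gradient $c(J)$ is the vector of correlations $\langle s_is_{i+r}\rangle$ of the infinite chain, and its Hessian $\chi(J)$ is the Fisher information per cell.

Let $\mathcal P$ be the set of correlation vectors of all random $\pm1$ sequences whose law is invariant under the shift by $\rho$. The variational principle gives $0\le\Phi(J)-\max_{c\in\mathcal P}J\cdot c\le\rho\log2$, and $\chi$ is positive definite by Lemma \ref{lem:cond} below. Hence $J\mapsto c(J)$ is a bijection from $\mathbb R^M$ onto the interior of $\mathcal P$. Its inverse is denoted by $J(c)$.

Fix a rational $\beta>0$. In both of the following problems all $M$ entries of the input are listed.
\begin{itemize}
\item \emph{Direct problem.} Given a rational $J$ with $\|J\|\le\beta$, compute $c(J)$ within $\epsilon$.
\item \emph{Inverse problem.} Given a rational $c$, with the promise that $J(c)$ exists and $\|J(c)\|\le\beta$, compute $J(c)$ within $\epsilon$.
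\end{itemize}
The accuracy is set by an integer $k$ written in unary. In the \emph{coarse} version of either problem $\epsilon=1/k$, and in the \emph{fine} version $\epsilon=2^{-k}$. For complexity classes we refer to \cite{AB}.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] If $\beta<1$, both coarse problems can be solved in randomized polynomial time, and both fine problems in polynomial time with a $\SharpP$ oracle.
\item[(b)] For every $\beta$, the coarse inverse problem can be solved in randomized polynomial time with an $\NP$ oracle. All four problems can be solved in polynomial space.
\item[(c)] If $\beta>1$, the direct problem is $\PSPACE$-hard already at a fixed accuracy depending only on $\beta$.
\item[(d)] If $\beta>1$, the coarse inverse problem is $\NP$-hard and the fine inverse problem is $\PSPACE$-hard, under polynomial-time Turing reductions whose queries satisfy the promise.
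\end{enumerate}
\end{theorem}

Part (a) is a consequence of classical high-temperature theory, and the $\NP$-hardness in (d) is the counterpart of \cite{BGS,Mon}. They are included to show that the other statements are sharp. By (b) and (c), for $\beta>1$ a randomized polynomial-time reduction from the coarse direct problem to the coarse inverse problem would give $\PSPACE=\mathsf{BPP}^{\NP}$, and would collapse the polynomial hierarchy.

\begin{theorem}\label{thm:hom}
Let $\rho=1$. Given rational numbers $c_1,\dots,c_R$ written in binary, each of the following questions is $\PSPACE$-complete under polynomial-time many-one reductions.
\begin{enumerate}
\item[(a)] Is there a stationary random $\pm1$ sequence with $\langle s_0s_r\rangle=c_r$ for $1\le r\le R$?
\item[(b)] Is there $J\in\mathbb R^R$, of any strength, with $c(J)=c$?
\end{enumerate}
\end{theorem}

The asymmetry between the two problems is already visible in the Fisher information: $\chi^{-1}$ is polynomially bounded, whereas the bound on $\chi$ is exponential.

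\begin{lemma}\label{lem:cond}
If $\|J\|\le\beta$, the eigenvalues of $\chi(J)$ lie between $\lambda=e^{-4\beta}/(3RM)$ and $\Lambda=O(RMe^{4\beta R})$. Consequently, if $\|J\|,\|J'\|\le\beta$,
\begin{equation}\label{eq:cond}
(c(J)-c(J'))\cdot(J-J')\ge\lambda|J-J'|^2,\qquad |c(J)-c(J')|\le\Lambda|J-J'|.
\end{equation}
\end{lemma}

\begin{proof}
For $v\in\mathbb R^M$, the number $v\cdot\chi v$ is the limiting variance per cell of $V=\sum_{i,r}v_{i,i+r}s_is_{i+r}$. Choose a pair $(i,i+r)$ with $v_{i,i+r}^2\ge|v|^2/M$. Take one translate of this pair every $2R+1$ cells, and condition on all other spins. Distinct pairs are more than $R$ apart, so they become independent and $V$ becomes a sum of functions of single pairs. Each of the four states of a pair has probability at least $e^{-4\beta}/4$. By Parseval's identity each pair contributes at least $e^{-4\beta}v_{i,i+r}^2$ to the conditional variance. This gives the lower bound.

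For the upper bound, group the cells into blocks of $R$. Only adjacent blocks interact, with an energy of absolute value at most $\beta R$. The blocks therefore form a Markov chain whose transition probabilities satisfy $P(a,b)\ge e^{-4\beta R}P(a',b)$. The same holds in a finite chain with any boundary condition. Hence covariances and boundary effects at a distance of $k$ blocks are
\begin{equation}\label{eq:decay}
O\big((1-e^{-4\beta R})^k\big).
\end{equation}
Summing over translates, each entry of $\chi$ is $O(Re^{4\beta R})$.
\end{proof}

\section{Two hard models}\label{sec:hard}
Both constructions write an exponentially long computation along the chain, as in \cite{Orl}. In the first, the computation must survive thermal noise. In the second, it must be forced by correlations which can be written down without running it.

\subsection{Periodic chains of bounded strength}\label{sec:periodic}
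We prove Theorem \ref{thm:main}(c). Fix rationals $\alpha>1$ and $w>0$ with $\alpha+w<\beta$.

At bounded strength no single spin is reliable, so each logical variable is stored in the phase of a finite ferromagnet, which we call an \emph{amplifier}. This idea is due to Sly \cite{Sly}; related embeddings near the mean-field threshold appear in \cite{GKK,RV}. Here the error has to be exponentially small. A polynomially small bias in the free energy of a logical state could accumulate along the computation and pay for a fault.

\begin{lemma}\label{lem:amp}
There is $m_0=m_0(\alpha)>0$ with the following property. Given $d,b\ge1$, one can construct in time polynomial in $d$ and $b$ a finite zero-field ferromagnet of strength $\alpha$, with rational couplings and $d$ marked spins called terminals. There are a function $Y(s)=\pm1$ and a number $m\in[m_0,1)$ such that, for all $y=\pm1$ and $\xi\in\{\pm1\}^d$,
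\begin{equation}\label{eq:amp}
\Pr(Y=y,\ \mathrm{terminals}=\xi)=\frac{e^{\theta(y,\xi)}}2\prod_{i=1}^d\frac{1+my\xi_i}2,\qquad|\theta(y,\xi)|\le2^{-b}.
\end{equation}
\end{lemma}

The proof is in appendix \ref{app}. The reduction does not need to compute $m$.

\smallskip
\emph{The logical chain.} Take a deterministic polynomial-space machine and an input word. Let $T$ be a power of two, with $\log T$ polynomial, exceeding the running time. Consider the following map $F$ on triples consisting of a machine configuration, a counter modulo $T$ and an answer bit. If the counter is nonzero, $F$ advances the machine by one step, leaving halted configurations fixed. If the counter is zero, $F$ records in the answer bit whether the configuration is accepting, and restarts the machine on the input word. In both cases the counter is incremented. From any initial triple the answer bit is correct after $2T$ iterations, and $F$ has an orbit of period $T$.

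Compute $F$ by a polynomial-size circuit of NAND gates. A \emph{layer} $\sigma\in\{\pm1\}^n$ consists of a reference spin $\sigma_0$ and one spin for each input and each gate. The spin $\sigma_u$ carries the bit $(1+\sigma_0\sigma_u)/2$. A gate with input bits $x,y$ and output bit $1-z$ is given the penalty $xy-2(x+y)z+3z$. This is zero if the gate is correct and a positive integer otherwise.

For consecutive layers let $E(\sigma,\sigma')$ be the sum of the gate penalties in $\sigma'$, of $(1-\sigma_0\sigma_0')/2$, and of the terms $(1-\sigma_u\sigma'_v)/2$, where $u$ is an output of the circuit and $v$ the corresponding input. Then:
\begin{enumerate}
\item[(i)] $E$ is a nonnegative integer, and for every $\sigma$ exactly one $\sigma'$ has $E(\sigma,\sigma')=0$.
\item[(ii)] If $E$ vanishes on $2T+1$ consecutive steps, then in the last layer $\sigma_0\sigma_{\rm ans}$ equals $1$ if the machine accepts and $-1$ otherwise. Here ans is the input carrying the answer bit.
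\item[(iii)] $4E=\mathrm{const}-\sum a_{uv}\sigma_u\sigma_v$, where the sum runs over pairs of spins of the two layers, the $a_{uv}$ are integers, and $\sum|a_{uv}|=O(n)$.
\end{enumerate}

\smallskip
\emph{The physical chain.} Replace each logical spin by an amplifier, so that a cell consists of $n$ amplifiers. For each term in (iii), join the amplifiers $u$ and $v$ by $\nu|a_{uv}|$ bonds of coupling $w\operatorname{sign}a_{uv}$, where the integer $\nu$ is chosen below. Every bond has its own two terminals, and one terminal in each amplifier is kept spare, so $d=O(\nu n)$ suffices. The result is a periodic chain $J^0$ of range $2\rho$ and strength at most $\alpha+w$.

Under the product measure in \eqref{eq:amp}, a bond of coupling $\pm w$ contributes the factor
\[
\cosh w\,(1\pm Y_uY_v\,m^2\tanh w)=\mathrm{const}\cdot e^{\pm\kappa_0Y_uY_v},\qquad\tanh\kappa_0=m^2\tanh w.
\]
On a ring of $L$ cells, the layers $Y^1,\dots,Y^L$ of phases therefore have a law proportional to
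\[
e^{-\kappa D+\theta},\qquad D=\sum_{t=1}^LE(Y^t,Y^{t+1}),\quad\kappa=4\nu\kappa_0,\quad|\theta|\le nL2^{-b}.
\]
Let $L$ be a multiple of $T$, so that some configuration has $D=0$, and suppose $\kappa\ge1$. By (i), the matrix with entries $e^{-(\kappa-1)E(\sigma,\sigma')}$ has row sums at most $1+2^ne^{1-\kappa}$. Hence
\[
\langle e^D\rangle\le e^{2nL2^{-b}}\,2^n\,(1+2^ne^{1-\kappa})^L.
\]
By Jensen's inequality and translation invariance, in the infinite chain
\[
\langle E(Y^t,Y^{t+1})\rangle\le2n2^{-b}+2^ne^{1-\kappa}.
\]
Since $\kappa_0$ is bounded below by a constant, $\nu$ and $b$ of order $n+\log T$ make the right-hand side at most $1/(8(2T+1))$. By (ii), $\langle Y_0Y_{\rm ans}\rangle$ is then at least $3/4$ if the machine accepts, and at most $-3/4$ otherwise.

Let $\xi_u$ be the spare terminal of amplifier $u$. Condition on $Y_u$, on the other terminals of $u$, and on all spins outside $u$. By \eqref{eq:amp} the conditional mean of $\xi_u$ is $mY_u+O(2^{-b})$. Using this twice gives $\langle\xi_0\xi_{\rm ans}\rangle=m^2\langle Y_0Y_{\rm ans}\rangle+O(2^{-b})$. Thus
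\begin{equation}\label{eq:read}
\langle\xi_0\xi_{\rm ans}\rangle\ge m_0^2/2\ \text{ if the answer is yes},\qquad
\langle\xi_0\xi_{\rm ans}\rangle\le-m_0^2/2\ \text{ otherwise}.
\end{equation}
This correlation is an entry of $c(J^0)$, which proves Theorem \ref{thm:main}(c).

\smallskip
\emph{A variant with independent cells.} Given a NAND circuit with one output, called ans, use a single layer with energy $E=2\times(\text{gate penalties})+(1-\sigma_0\sigma_{\rm ans})/2$. All minimizers have $\sigma_0\sigma_{\rm ans}=1$ if the circuit is satisfiable, and $\sigma_0\sigma_{\rm ans}=-1$ otherwise. The same construction gives a chain with no bonds between cells. In each cell the phases fail to minimize $E$ with probability at most $2^n\exp(-\kappa+2n2^{-b})$. So for $\nu$ and $b$ of order $n$, the alternative \eqref{eq:read} decides satisfiability.

\subsection{Homogeneous chains}
We prove Theorem \ref{thm:hom}. Question (a) asks whether $c\in\mathcal P$, and question (b) whether $c$ is interior to $\mathcal P$.

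\smallskip
\emph{Upper bound.} The law of $R+1$ consecutive spins of a stationary sequence is a circulation on the de Bruijn graph with $2^R$ vertices, and so is a mixture of simple cycles. Hence $\mathcal P$ is the convex hull of the correlation vectors of periodic sequences of period at most $2^R$. A nondeterministic polynomial-space machine can produce any such vector by guessing the sequence spin by spin. By the theorems of Carath\'eodory and Steinitz, at most $2R$ such vectors witness a positive answer to either question, and the witness is checked by linear programming. By Savitch's theorem both questions are in $\PSPACE$.

Moreover (a) reduces to (b). Since $0=c(0)$ is interior, $c\in\mathcal P$ implies that $(1-\eta)c$ is interior for $0<\eta<1$. The facets of $\mathcal P$ have integer equations with polynomially many digits. So if $c\notin\mathcal P$, then $(1-\eta)c\notin\mathcal P$ for $\eta=2^{-k}$, with $k$ a fixed polynomial in the input length. It remains to prove that (a) is hard.

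\smallskip
\emph{Step 1: a reversible computation.} The following problem is $\PSPACE$-hard. A permutation $\Pi$ of $\{0,1\}^n$ is given as a product of $g\ge3$ NOT, controlled-NOT and Toffoli gates. Decide whether $u^0=1\cdots10$ and $u^1=1\cdots11$ lie on different cycles of $\Pi$.

We recall the argument, which is that of \cite{LMT}. Take a deterministic polynomial-space machine with a unique accepting configuration, and form the undirected graph of its transitions. We may assume that the initial and accepting configurations are distinct and not isolated. The component of the accepting one is a tree. Send each oriented edge $(a,b)$ to $(b,a')$, where $a'$ follows $a$ cyclically among the neighbours of $b$. This permutation and its inverse are computable in polynomial time, and the oriented edges of a tree component form one cycle. So an edge leaving the initial configuration and an edge leaving the accepting one lie on the same cycle exactly when the machine accepts. With auxiliary bits that start and end at zero, the permutation is realized by reversible gates \cite{Ben,Tof}. Conjugation by an affine bijection moves the two strings to $u^0$ and $u^1$. Finally, $\PSPACE$ is closed under complement.

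\smallskip
\emph{Step 2: admissible sequences.} Consider layers indexed by $t\in\Z$, and call $t$ a \emph{test layer} if $g$ divides $t$. Each layer has the following $2n+6$ Boolean nodes, in this order.
\begin{itemize}
\item State nodes $u_1,\dots,u_n$, obtained from those of the previous layer by gate $t$ modulo $g$.
\item Three \emph{shares} $a_1,a_2,a_3$, copied from the previous layer.
\item Nodes $f_1,\dots,f_{n-1}$, with $f_i=f_{i-1}u_i$. Here $f_1=u_1$ in a test layer and $f_1=0$ otherwise. We write $f=f_{n-1}$.
\item Nodes $z_1=fa_1$, $z_2=z_1\oplus fa_2$, $z_3=z_2\oplus fa_3$ and $z_4=z_3\oplus fu_n$, with the requirement $z_4=0$.
\end{itemize}
The states of the test layers run along a cycle of $\Pi$. The parity $a_1\oplus a_2\oplus a_3$ is constant. The requirement says that it is $0$ if this cycle contains $u^0$, and $1$ if it contains $u^1$.

List all nodes in one line. The \emph{type} of a node is its position modulo $q=g(2n+6)$. Every node has at most three arguments, each at most $K=2(2n+6)$ places earlier, and $3\le K<q$. A \emph{symbol} is a type together with values for the arguments of that node. It determines the value of the node, and for $z_4$ only symbols of value zero are allowed. There are at most $8q$ symbols.

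For $1\le k\le K$ let $\mathcal R_k$ be the set of pairs of symbols $(x,y)$ such that $\operatorname{type}y=\operatorname{type}x+k$ and, if $y$ has an argument $k$ places earlier, the value recorded for it is the value of $x$. Note that $x\ne y$ in such a pair. A sequence $(x_j)_{j\in\Z}$ is \emph{admissible} if $(x_j,x_{j+k})\in\mathcal R_k$ for all $j$ and $k\le K$. Admissible sequences are exactly the valid assignments of the nodes, up to translation. Let $x^\dagger$ be the symbol of $z_4$ in a test layer with $f=1$ and $u_n=0$. If an admissible sequence contains $x^\dagger$, then $u^0$ and $u^1$ lie on different cycles.

\smallskip
\emph{Step 3: pair statistics that hide the computation.} The three shares conceal the parity from any two symbols, in the manner of \cite{ISW}. Define a probability law $\pi_k$ on $\mathcal R_k$ as follows.

Choose a node of uniformly random type. It and the node $k$ places later lie within three consecutive layers, starting with its own. At most one of these is a test layer. Call that one the base layer, or take the first layer if there is none. Draw the state of the base layer uniformly, and obtain the nearby states from the gates and their inverses. Draw the shares uniformly, subject to their parity being the last state bit of the base layer. Then $\pi_k$ is the law of the two symbols.

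These symbols depend only on the shares, on a bounded number of bits of the base state, and on the position of its first zero. Hence $\pi_k$ can be computed exactly in polynomial time. Under $\pi_1$ the first symbol equals $x^\dagger$ with positive probability.

Suppose that $u^0$ and $u^1$ lie on different cycles. Then there is a stationary random admissible sequence in which $(x_0,x_k)$ has law $\pi_k$ for all $k\le K$. To construct it, draw the state of layer $0$ uniformly. Draw the shares uniformly, with parity $1$ if this state is on the cycle of $u^1$ and parity $0$ otherwise. Finally shift by a uniform element of $\{0,\dots,q-1\}$.

To compare with $\pi_k$, condition on the state of the base layer, which is uniform. If $f=1$ there, the parity is the same in the two constructions. Otherwise $f$ and all $z_i$ vanish in the three layers, so each symbol records at most one share. Any two different shares are uniform and independent, whatever the parity. The laws therefore agree.

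\smallskip
\emph{Step 4: encoding by domain walls.} Number the symbols $1,\dots,S$ and put
\[
o(x)=\sum_{p=1}^4x^p(4S^4+1)^{p-1}.
\]
A sum of $h\le4$ values of $o$ determines the first four power sums of the $h$ symbols, and hence their multiset. Let $B=\max o$, $\ell=(2K+2)B$ and $R=K(\ell+B)+1$, all of polynomial size. The intervals $I_k=[k(\ell-B),k(\ell+B)]$, $1\le k\le K+1$, are disjoint. For $k\le K$ the interval $I_k$ contains
\[
\mathcal D_k=\{k\ell+o(y)-o(x):(x,y)\in\mathcal R_k\},
\]
and each element of $\mathcal D_k$ determines its pair $(x,y)$. Define $\Gamma_0,\dots,\Gamma_{R-1}$ by
\[
\Gamma_0=\frac1\ell,\qquad\Gamma_{k\ell+o(y)-o(x)}=\frac{(-1)^k}{\ell}\,\pi_k(x,y)\quad\text{for }(x,y)\in\mathcal R_k,
\]
and $\Gamma_r=0$ otherwise. The output of the reduction is the vector $c$ given by
\[
c_0=1,\qquad c_1=1-2\Gamma_0,\qquad c_{r+1}=2c_r-c_{r-1}-4\Gamma_r\quad(1\le r<R).
\]

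For a spin sequence put $\omega_i=(s_{i+1}-s_i)/2$, and say that there is a \emph{wall} at $i$ if $\omega_i\ne0$. Consecutive walls have opposite signs. A stationary sequence has correlations $c$ if and only if
\begin{equation}\label{eq:walls}
\langle\omega_0\omega_r\rangle=\Gamma_r\qquad(0\le r<R).
\end{equation}

Suppose that $u^0$ and $u^1$ lie on different cycles, and take the stationary sequence $(x_j)$ of Step 3. Place walls at $j\ell+o(x_j)+U$, with $U$ independent and uniform in $\{0,\dots,\ell-1\}$, and choose the global sign by a fair coin. The spin sequence is stationary. A wall and its $k$-th successor are at distance $k\ell+o(x_{j+k})-o(x_j)$, and the product of their signs is $(-1)^k$. This gives \eqref{eq:walls}, so $c\in\mathcal P$.

\smallskip
\emph{Step 5: decoding.} Conversely, let a stationary sequence satisfy \eqref{eq:walls}. Let $r$ be the smallest distance at which two walls occur with positive probability; $r\le\ell+B$, because $\Gamma$ does not vanish identically on $\mathcal D_1$. Two walls at this distance are almost surely consecutive, so $\Gamma_r<0$ and $r\ge\ell-B$. It follows that walls at a distance in $\mathcal D_1$ are consecutive. Since
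\[
-\sum_{r\in\mathcal D_1}\Gamma_r=\Gamma_0=\Pr(\text{wall at }0),
\]
almost surely every wall has its successor at a distance in $\mathcal D_1$. Its $k$-th successor is then at a distance in $I_k$. So for $k\le K$ and $r\in I_k$ we have $\Gamma_r=(-1)^k\Pr(\text{walls at }0\text{ and }r)$, and the distance to the $k$-th successor lies in $\mathcal D_k$.

By stationarity, a sequence with a wall almost surely has infinitely many on both sides. Write the consecutive spacings as $\ell+o(y_j)-o(x_j)$, with $(x_j,y_j)\in\mathcal R_1$. With positive probability some $x_j$ equals $x^\dagger$. Fix such a realization.

The sum of two consecutive spacings lies in $\mathcal D_2$. Hence $\{y_j,y_{j+1},x\}=\{x_j,x_{j+1},y\}$ as multisets, for some symbols $x,y$. Since $y_j\ne x_j$ and $y_{j+1}\ne x_{j+1}$, this forces $y_j=x_{j+1}$ (a forward step) or $y_{j+1}=x_j$ (a backward step).

The sum of three consecutive spacings lies in $\mathcal D_3$, so for some $x,y$
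\[
\{y_j,y_{j+1},y_{j+2},x\}=\{x_j,x_{j+1},x_{j+2},y\}.
\]
Let $a$ be the type of $x_j$. If a forward step were followed by a backward one, type $a$ would occur at least twice on the right and at most once on the left. In the opposite order, type $a+1$ would occur at least twice on the left and at most once on the right. So all steps have the same direction.

Reversing the numbering of the spacings if necessary, we have $y_j=x_{j+1}$ for all $j$. Then $k$ consecutive spacings sum to $k\ell+o(x_{j+k})-o(x_j)\in\mathcal D_k$. The symbols $x_j$ and $x_{j+k}$ have different types, so this number determines them, and $(x_j,x_{j+k})\in\mathcal R_k$. The sequence $(x_j)$ is admissible and contains $x^\dagger$. Hence $u^0$ and $u^1$ lie on different cycles, which completes the proof of Theorem \ref{thm:hom}.

\section{Application to the inverse problem}\label{sec:appl}
We prove Theorem \ref{thm:main}(d) by using a solver for the inverse problem to search for $c(J^0)$. Reductions of this kind appear in \cite{SV,BGS,Mon}. Here the search must reach exponential accuracy without leaving the set where the promise holds, and that set is not known in advance.

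\begin{lemma}\label{lem:red}
Fix a rational $\beta_0<\beta$. Given a rational $J^0$ with $\|J^0\|\le\beta_0$ and $0<\epsilon<1$, one can find a rational $c$ with $\|J(c)\|\le\beta$ and $|J(c)-J^0|\le\epsilon$, using an oracle for the inverse problem. The time is polynomial in the input length and $\log(1/\epsilon)$. All queries satisfy the promise, and have an accuracy whose inverse is polynomial in $M/\epsilon$.
\end{lemma}

\begin{proof}
Replace $\lambda$ by a smaller rational number of the same order. Put
\[
\gamma=\frac{\min(1,\beta-\beta_0)}{8M},\qquad\gamma'=\frac{\lambda\gamma^2}{16M},\qquad\eta=\frac{\lambda\epsilon^2}{100M},
\]
where we may assume $\epsilon\le\gamma'/2$. Write $\Delta(c)=J(c)-J^0$, and let $\hat\Delta(c)$ be its estimate by the oracle at accuracy $\eta$. Call $c$ \emph{safe} if $J(c)$ exists and $|\Delta(c)|\le4\gamma$. Safe points satisfy the promise.

If $|\Delta(c)|\le3\gamma$ and $|c'-c|\le\lambda\gamma/2$, then $c'$ is safe. Indeed, by \eqref{eq:cond} the function $\Phi(J)-c'\cdot J$ has positive outward derivative on the sphere of radius $\gamma$ about $J(c)$. It therefore has a critical point inside.

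Suppose first that we know a point $c^0$ with $|\Delta(c^0)|\le\gamma'$. Let $\mathcal B$ be the ball of radius $\eta$ about $c(J^0)$. Given any rational point $x$, we either finish or separate $x$ from $\mathcal B$, as follows.

Walk along the segment from $c^0$ to $x$, in steps of length between $\lambda\gamma/4$ and $\lambda\gamma/2$ (the last may be shorter), and query each point. Stop on reaching $x$, or as soon as $|\hat\Delta|>2\gamma$. All queried points are safe. In particular they lie in $[-1,1]^M$, so their number is polynomial. Let $c$ be the last one. If $|\hat\Delta(c)|\le\epsilon/2$, output $c$.

Otherwise $|\Delta(c)|\ge\epsilon/4$, and \eqref{eq:cond} gives, for $y\in\mathcal B$,
\[
\hat\Delta(c)\cdot(c-y)\ge\lambda\epsilon^2/16-2\sqrt M\eta-\eta>0.
\]
If $c\ne x$, then $|\Delta(c)-\Delta(c^0)|\ge\gamma$, and \eqref{eq:cond} also gives
\[
\hat\Delta(c)\cdot(c-c^0)\ge\lambda\gamma^2-2\sqrt M(\gamma'+\eta)>0.
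\]
In that case $x-c$ is a positive multiple of $c-c^0$. In both cases $\hat\Delta(c)\cdot(x-y)>0$ for all $y\in\mathcal B$.

Run the central-cut ellipsoid method \cite{GLS} with these cuts, starting from the ball of radius $M+1$ about the origin. Every ellipsoid contains $\mathcal B$, and the volumes decrease geometrically. So an output is produced after a number of iterations polynomial in $M$ and $\log(1/\eta)$.

To remove the assumption on $c^0$, apply this procedure in turn to the targets $jJ^0/j_0$, $j=1,\dots,j_0$, where $j_0\ge2|J^0|/\gamma'$ is of polynomial size. The first run starts from $0=c(0)$, and each later run from the previous output.
\end{proof}

Apply the lemma with $\beta_0=\alpha+w$ to the chain $J^0$ of section \ref{sec:periodic}, taking $\epsilon\le m_0^2/(4\Lambda)$. Then $\log(1/\epsilon)$ can be kept polynomial, and \eqref{eq:cond} gives $|c-c(J^0)|\le m_0^2/4$. By \eqref{eq:read} the fine inverse problem is $\PSPACE$-hard.

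For the coarse problem let $J^0$ be the variant with independent cells. Under couplings $J$, the conditional law of one cell given all other spins is within a factor $e^{\pm2\rho\|J-J^0\|}$ of its law under $J^0$. Take $\epsilon$ to be a small constant times $M^{-2}$. Then the correlations inside a cell in $c$ and in $c(J^0)$ differ by at most $m_0^2/4$, and \eqref{eq:read} decides satisfiability. This proves Theorem \ref{thm:main}(d).

\section{General structure of the algorithms}\label{sec:alg}
It remains to prove parts (a) and (b) of Theorem \ref{thm:main}. The main point is that the coarse inverse problem only involves a piece of the chain of polynomial length, whatever the correlation length is.

\smallskip
\emph{The coarse inverse problem.} Let $\Phi_L$ be $1/L$ times the logarithm of the partition function of an open chain of $L$ cells. Cutting the chain at one place removes couplings of total absolute value at most $\beta R$. Hence $|\Phi-\Phi_L|\le\beta R/L$ on the polytope $\mathcal K=\{\|J\|\le\beta\}$.

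The function $\Phi_L(J)-c\cdot J$ is convex with gradient of norm at most $2\sqrt M$, and $\mathcal K$ has diameter at most $2\beta\sqrt M$. The gradient is determined by correlations of $L\rho$ spins. Each of them is a function of the ratio of two sums of positive, efficiently computable weights. By Stockmeyer's theorem \cite{Sto}, such sums can be approximated to inverse-polynomial relative error in randomized polynomial time with an $\NP$ oracle.

Projected gradient descent \cite{Bub} therefore finds, in time polynomial in the input length, $L$ and $1/\eta$, a point $J\in\mathcal K$ whose value is within $\eta$ of the minimum. Here a gradient error $\eta'$ adds at most $2\beta\sqrt M\eta'$ to the usual bound, and projection on $\mathcal K$ is a convex quadratic program. The function $\Phi(J)-c\cdot J$ has its minimum at $J(c)\in\mathcal K$, so Lemma \ref{lem:cond} gives
\[
\frac\lambda2|J-J(c)|^2\le\eta+\frac{2\beta R}L.
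\]
The choices $\eta\le\lambda\epsilon^2/4$ and $L\ge8\beta R/(\lambda\epsilon^2)$ achieve accuracy $\epsilon$.

\smallskip
\emph{Polynomial space.} By \eqref{eq:decay}, $c(J)$ is approximated within $\epsilon/2$ by the correlations in the middle of an open chain of $2^k$ blocks, with $k$ polynomial in $M$ and $\log(1/\epsilon)$. Entries of powers of the block transfer matrix can be computed by recursive squaring, with recursion depth $O(k)$. All terms are positive, so rounding errors are amplified by at most an exponential factor. Floating-point numbers with polynomially many digits therefore suffice, and the fine direct problem is solved in polynomial space.

For the fine inverse problem, search a grid in $\mathcal K$ of mesh $\lambda\epsilon/(4\Lambda M)$ for a point with $|c(J)-c|\le\lambda\epsilon$. By \eqref{eq:cond} such a point is found, and it is within $\epsilon$ of $J(c)$. This proves (b).

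\smallskip
\emph{Weak couplings.} The influence of $s_j$ on the conditional law of $s_i$ is at most $|J_{ij}|$, so Dobrushin's condition holds for $\beta<1$. Glauber dynamics on a finite chain then mixes in polynomial time \cite{LP}, and covariances and boundary effects at distance $kR$ are $O(\beta^k)$ \cite{Geo}.

Thus $c(J)$ is determined within $\epsilon$ by an open chain of $O(\rho+R\log(M/\epsilon))$ spins. Its correlations can be estimated by sampling, or computed to fine accuracy with a $\SharpP$ oracle. Sampling also replaces the $\NP$ oracle in the coarse inverse problem. Finally, the same decay allows us to take $\Lambda=O(RM)$. Projected gradient descent on $\Phi(J)-c\cdot J$ with step $1/\Lambda$ then contracts the distance to $J(c)$ by a factor $1-\lambda/\Lambda$ per step. It solves the fine inverse problem with polynomially many calls to the fine direct problem. This proves (a).

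\section{Conclusions}\label{sec:concl}
The greater locality of inverse problems has a computational consequence. For periodic pairwise chains of strength at most a fixed $\beta>1$, the first digits of the couplings are determined by a piece of the chain of polynomial length. The sign of a single correlation, in contrast, can depend on an exponentially long computation. The advantage comes from conditioning: by Lemma \ref{lem:red}, finding the correlations of \emph{some} chain close to a given one is no harder than the inverse problem. It disappears at exponential accuracy. Hence the solution of \cite{GT,Mas} has no polynomial-time counterpart for pair interactions, unless $\mathsf P=\PSPACE$.

For homogeneous chains, Theorem \ref{thm:hom} implies that neither the realizability of a list of autocorrelations nor its failure can always be shown by a short, efficiently checkable certificate, unless $\NP=\PSPACE$. We have not treated the critical value $\beta=1$. Nor have we proved hardness for chains that are both homogeneous and of bounded strength.

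\appendix
\section{Factorization property for the amplifier}\label{app}
We prove Lemma \ref{lem:amp}. The positive constants $a,C,C_1,C_2$ depend only on $\alpha$.

Let $m_*$ be the positive solution of $m_*=\tanh(\alpha m_*)$. The derivative of $\tanh(\alpha x)$ at $m_*$ is less than one. Choose $0<\delta\le m_*/4$ and $\vartheta<1$ so that $I=[m_*-\delta,m_*+\delta]$ lies in $(0,1)$ and $\tanh(\alpha x)$ is $\vartheta$-Lipschitz on $I$.

The amplifier is a ring of $Q=d(4h+2)$ blocks of $N$ spins, where $h$ and $N$ are chosen below. Each spin is coupled by $\alpha/(2N)$ to every spin of the two adjacent blocks. There is one terminal in every $(4h+2)$-th block. Let $x_t$ be the average spin of block $t$, and let $\Omega_\pm$ be the event that $\pm x_t\in I$ for all $t$. Define $Y=\pm1$ on $\Omega_\pm$, and let $Y$ be the first spin elsewhere. Then $Y$ is odd under the global spin flip, so it suffices to study the law given $Y=1$.

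\smallskip
\emph{Concentration.} Let $H(x)$ be the entropy of a spin with mean $x$. Up to a factor between $(N+1)^{-Q}$ and $1$, the profile $(x_t)$ has weight
\[
\exp\Big(N\sum_t\Big[\frac\alpha2x_t^2+H(x_t)-\frac\alpha4(x_t-x_{t+1})^2\Big]\Big).
\]
The function $\alpha x^2/2+H(x)$ is maximal exactly at $\pm m_*$. Outside $\Omega_+\cup\Omega_-$, either some $x_t$ lies outside $I\cup(-I)$, or two neighbouring blocks lie in opposite intervals. In both cases the sum over $t$ is below its maximum by a positive constant. There are $(N+1)^Q$ profiles. Comparing with the constant profile nearest to $m_*$, the Gibbs measure $\mu$ satisfies
\begin{equation}\label{eq:conc}
1-\mu(\Omega_+\cup\Omega_-)\le(CN)^{2Q}e^{-aN}.
\end{equation}

\smallskip
\emph{Dynamics.} A \emph{sweep} resamples all even blocks and then all odd blocks from their conditional laws. It preserves $\mu$. When block $t$ is resampled, its spins are independent with mean $\tanh(\alpha(x_{t-1}+x_{t+1})/2)$. In $\Omega_+$ this mean is within $\vartheta\delta$ of $m_*$. By Hoeffding's inequality, decreasing $a$ if necessary, a run started in $\Omega_+$ leaves it during $h$ sweeps with probability at most
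\[
\eta=2hQe^{-aN}.
\]

Start one run from $\mu_+=\mu(\cdot\mid\Omega_+)$. Its law is always bounded by $\mu/\mu(\Omega_+)$, which equals $\mu_+$ on $\Omega_+$. After $h$ sweeps it gives mass at most $\eta$ to the complement of $\Omega_+$, so it is within $\eta$ of $\mu_+$ in total variation.

Start a second run from a fixed configuration of $\Omega_+$ in which all blocks are identical. Drive both runs with the same independent uniform variables, one for each spin update. While both runs are in $\Omega_+$, an updated spin differs between them with probability at most $\vartheta$ times the average fraction of disagreements in the two adjacent blocks. So after $h$ sweeps the runs differ with probability at most $QN\vartheta^h+2\eta$.

In the second run, a spin depends only on the uniform variables of blocks at distance at most $2h$. The terminals are therefore \emph{exactly} independent. By invariance under shifts by two blocks they have a common mean $m$, and $|m|\le\tanh\alpha$. The spins of a resampled block are exchangeable, so $m$ is the expectation of the block average, and $m\ge m_*-\delta-2\eta$.

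\smallskip
\emph{Choice of parameters.} Together with \eqref{eq:conc}, this shows that the law of the terminals given $Y=1$ is within
\[
2(CN)^{2Q}e^{-aN}+QN\vartheta^h+3\eta
\]
in total variation of the product measure with mean $m$. Every configuration has probability at least $(1+e^{2\alpha})^{-d}$ under that product measure. Take $N=C_2Q^2$, with $C_2$ so large that the first term is at most $e^{-aN/2}$. Then take $h=C_1(b+d)$, with $C_1$ so large that the whole bound is at most $2^{-b-1}(1+e^{2\alpha})^{-d}$ and that $\eta\le m_*/8$. This gives \eqref{eq:amp} with $m_0=m_*/2$. The number $QN$ of spins is polynomial in $d$ and $b$. \qed

\end{document}
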